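# Estimation of a high-dimensional distribution up to rotation: the minimax rate for every covariance spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n$ independent vectors from a distribution on $\mathbb R^d$ with mean zero and covariance eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$. We estimate the whole distribution, up to an orthogonal transformation, in the max-sliced 1-Wasserstein distance. For every $n\ge3$, every $d$ and every spectrum, we show that the minimax risk is within absolute constants of $\min(\lambda_1^{1/2},\rho_n)$, where

$$\rho_n^2=\frac{\lambda_1\log n}{n}+\frac1n\sum_{s\le n}\lambda_s+\Big(\frac1n\sum_{s>n}\lambda_s^2\Big)^{1/2}.$$

The rate $\rho_n$ is attained by a semidefinite program without tuning parameters. It replaces the observations by the shortest vectors having the same inner products between distinct observations. We assume no independence among coordinates, no moments beyond the second and no eigengap. The same vectors recover the principal component (PC) scores up to rotation in mean absolute error. With one tuning parameter, they also predict the scores of new observations. For the power spiked model, we obtain a necessary and sufficient sample size for estimating the distribution on the scale of the spikes.

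*Keywords:* Grothendieck's inequality; HDLSS; Max-sliced Wasserstein distance; Minimum trace factor analysis; Power spiked model.

## 1. Introduction

In high-dimension, low-sample-size (HDLSS) data, many small noise components add up and can dominate the length of each observation. Hall et al. [8] described the resulting geometry, and Jung and Marron [9] studied its effect on principal component analysis (PCA). Yata and Aoshima [22, 23] corrected PCA by the cross-data-matrix (CDM) and noise-reduction (NR) methodologies. In [24], they analyzed both under the power spiked model, where the covariance matrix consists of $m$ spikes and a noise part $\Sigma_{(2)}$.

The results of [24] involve two different sample sizes. Their consistency theorems for PC directions require $n\gg\mathrm{tr}(\Sigma_{(2)})/\lambda_m$. Those for the corrected eigenvalues and PC scores depend instead on $\mathrm{tr}(\Sigma_{(2)}^2)/\lambda_m^2$, which may stay bounded as $d$ grows. Eigenvalues and scores are unchanged when the population is rotated, whereas directions are not. This suggests asking whether the entire distribution, apart from its orientation, can be estimated from the smaller sample. We show that it can, in the sense of all one-dimensional projections simultaneously, and we determine the optimal error for every spectrum.

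Let $X=[x_1,\dots,x_n]$, $n\ge3$, have independent columns with distribution $P$ on $\mathbb R^d$, mean zero and covariance matrix $\Sigma\ne0$. Let $\lambda_1\ge\cdots\ge\lambda_d\ge0$ be the eigenvalues and $h_1,\dots,h_d$ orthonormal eigenvectors. Put $\lambda_s=0$ for $s>d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants.

We regard all Euclidean spaces as subspaces of $\ell_2$. Let $P_v$ be the law of $v^Tx$ under $P$, and let $W_1$ be the 1-Wasserstein distance on the line. Define

$$\mathcal W(P,Q)=\sup_{|v|\le1}W_1(P_v,Q_v),\qquad \mathcal D(P,Q)=\inf_O\mathcal W(OP,Q),\tag{1}$$

where $O$ ranges over the orthogonal operators of $\ell_2$ and $OP$ is the law of $Ox$. We call every such $O$ a rotation. Thus $\mathcal D$ is small when a single rotation matches the laws of all projections. It satisfies the triangle inequality. Our rates are

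$$\varepsilon_n^2=\frac1n\sum_{s\le n}\lambda_s+\Big(\frac1n\sum_{s>n}\lambda_s^2\Big)^{1/2},\qquad \rho_n^2=\varepsilon_n^2+\frac{\lambda_1\log n}{n}.\tag{2}$$

The max-sliced distance $\mathcal W$ between $P$ and the empirical distribution $P_n$ has been studied by Niles-Weed and Rigollet [15], Bartl and Mendelson [3] and Boedihardjo [4]. In [4], $E\mathcal W(P_n,P)$ is bounded below by $cE|x|/\sqrt n$, with an essentially matching upper bound under slightly more than two moments. For Gaussian data this is the order $\{\mathrm{tr}(\Sigma)/n\}^{1/2}$. In (2), the eigenvalues beyond the $n$th enter only through their squares, so $\rho_n$ can be arbitrarily smaller.

Estimation modulo a symmetry is known to save observations in other problems. Valiant and Valiant [20] estimated discrete distributions up to relabeling. Kong and Valiant [10] estimated the covariance spectrum from off-diagonal inner products in a model with independent components.

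Changing the diagonal of a Gram matrix is also an established remedy for noise; see Abbe et al. [2] and Zhang et al. [25]. The program we use is the minimum trace factor analysis of Ledermann [11], applied to $X^TX$. Saunderson et al. [18] gave conditions under which it recovers a low-rank matrix exactly, and Li and Shkolnik [13] analyzed a relaxed version with noise. The statistical guarantees in [2, 13, 25] concern a separated eigenspace under sub-Gaussian or entrywise independent noise. Nakayama [14] studies the NR and CDM methodologies for sub-Gaussian data. To our knowledge, neither a bound of the form (2) for the whole distribution nor the matching lower bound was known.

In Section 2, we define the estimator and bound its error for PC scores. In Section 3, we give the minimax theorem. In Section 4, we apply it to the power spiked model. In Section 5, we consider PC directions and prediction. The proofs are in Appendix A, where we also credit the techniques that we borrow.

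## 2. The minimum-trace estimator

Let $\hat K$ solve the semidefinite program

$$\text{minimize }\ \mathrm{tr}(K)\quad\text{subject to}\quad K\succeq0,\quad K_{kl}=x_k^Tx_l\ \ (k\ne l).\tag{3}$$

A solution exists because $X^TX$ is feasible and the sublevel sets are compact. Define

$$\Xi=[\xi_1,\dots,\xi_n]=\hat K^{1/2},\qquad \hat P=\frac1n\sum_{k=1}^n\delta_{\xi_k}.$$

The vectors $\xi_k\in\mathbb R^n$ minimize $\sum_k|\xi_k|^2$ subject to $\xi_k^T\xi_l=x_k^Tx_l$ for $k\ne l$.

For the upper bounds we may suppose $d\ge n$, by appending zero coordinates. Put $H=[h_1,\dots,h_n]$. Then $s_k=H^Tx_k=(s_{1k},\dots,s_{nk})^T$ is the vector of the first $n$ population PC scores of $x_k$.

**Theorem 2.1.** *For every $P$ with mean zero and finite covariance, there are a random $n\times n$ orthogonal matrix $O$ and a random variable $\Delta\ge0$ with $E(\Delta^2)\le C\varepsilon_n^2$ such that*

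$$\sup_{|v|\le1}\frac1n\sum_{k=1}^n|v^T(O\xi_k-s_k)|\le\Delta.\tag{4}$$

**Remark 1.** The matrix $O$ depends on both $P$ and the data and is not observable. Corollary 4.2 gives additional conditions under which the individual leading PCs can be identified.

**Remark 2.** The NR methodology corresponds to subtracting a common estimate of the noise from the diagonal of $X^TX$. In (3), each diagonal entry receives its own correction. The CDM methodology enters through the proof, which controls (3) by an average of cross data matrices.

## 3. Estimation of the distribution

Let $\mathcal P(\lambda)$ be the set of all distributions on $\mathbb R^d$ with mean zero whose covariance eigenvalues are $\lambda=(\lambda_1,\dots,\lambda_d)$. Define

$$R_n(\lambda)=\inf_{\tilde P}\sup_{P\in\mathcal P(\lambda)}E\,\mathcal D(\tilde P,P).$$

The infimum is over all estimators based on $n$ observations, including those that use $\lambda$. The following is our main result.

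**Theorem 3.1.** *For all $n\ge3$, $d\ge1$ and $\lambda$, it holds that*

$$\sup_{P\in\mathcal P(\lambda)}E\,\mathcal D(\hat P,P)\le C\rho_n\tag{5}$$

*and*

$$c\min(\lambda_1^{1/2},\rho_n)\le R_n(\lambda)\le C\min(\lambda_1^{1/2},\rho_n).\tag{6}$$

The point mass at zero has error at most $\lambda_1^{1/2}$. Hence $\hat P$, which does not use $\lambda$, has the minimax order whenever $\rho_n\le\lambda_1^{1/2}$. Otherwise no estimator improves on the point mass by more than a constant factor.

**Remark 3.** Allowing a rotation does not by itself repair the empirical distribution. We have

$$\sup_{|v|\le1}\sum_k|v^Tx_k|=\max_{a\in\{\pm1\}^n}|Xa|\ge\|X\|_F,$$

so $\mathcal D(P_n,P)\ge\|X\|_F/n-\lambda_1^{1/2}$. For Gaussian data, the first term is of order $\{\mathrm{tr}(\Sigma)/n\}^{1/2}$.

**Remark 4.** Consider the supremum of $R_n(\lambda)$ over all dimensions and all spectra with $\mathrm{tr}(\Sigma^k)\le1$.

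- For $1<k\le2$, it is of order $n^{-1/(2k)}$, with constants depending on $k$. Indeed, both terms of $\varepsilon_n^2$ are at most $n^{-1/k}$, and $n$ equal eigenvalues give the lower bound.
- For $k>2$, it is bounded away from zero. To see this, take $\lambda_1=2^{-1/k}$ and $\lambda_s=(2d)^{-1/k}$ for $s\ge2$, and let $d\to\infty$.

Thus $k=2$ is exactly the largest power that permits a sample size free of the dimension.

## 4. Consequences for the power spiked model

Fix $m$, suppose $\lambda_m>0$, and put $\Sigma_{(2)}=\sum_{s>m}\lambda_sh_sh_s^T$. Limits in this section are taken as $d\to\infty$ and $n\to\infty$. The power spiked model of [24] assumes that

$$\mathrm{tr}(\Sigma_{(2)}^{k_m})/\lambda_m^{k_m}\to0\quad\text{for some fixed positive integer }k_m.\tag{7}$$

This implies $\lambda_{m+1}/\lambda_m\to0$. We consider the conditions

$$\textbf{(M-i)}\ \ \frac{\mathrm{tr}(\Sigma_{(2)}^2)}{n\lambda_m^2}\to0;\qquad\qquad \textbf{(M-ii)}\ \ \frac{\lambda_1\log n}{n\lambda_m}\to0.$$

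Condition (M-ii) holds automatically if $\lambda_1/\lambda_m$ is bounded.

**Corollary 4.1.** *It holds that $R_n(\lambda)=o(\lambda_m^{1/2})$ if and only if (M-i) and (M-ii) hold. In that case $E\mathcal D(\hat P,P)=o(\lambda_m^{1/2})$. If (7) also holds, then $E\mathcal D(\hat P,P_{(1)})=o(\lambda_m^{1/2})$, where $P_{(1)}$ is the joint law of the first $m$ PC scores.*

**Remark 5.** Let $\lambda_1=d^\alpha$ with $0<\alpha<1$, let the other eigenvalues be one, and take $m=1$. The distribution can be estimated on the scale $\lambda_1^{1/2}$ exactly when $n\gg d^{1-2\alpha}$. For $\alpha\ge1/2$, any $n\to\infty$ suffices. For Gaussian data with $n=o(d^{1-\alpha})$, the error of the empirical distribution diverges on this scale.

Some tail condition is needed to identify individual PCs, since an event too rare to be observed can change the eigenvalues. It suffices to impose it on the leading $m$ scores. For $T>0$, put

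$$\hat q(u)=\frac1n\sum_{k=1}^n\min\{(u^T\xi_k)^2,T^2\}.$$

Let $\hat u_j$ maximize $\hat q$ among the unit vectors orthogonal to $\hat u_1,\dots,\hat u_{j-1}$.

**Corollary 4.2.** *Assume (7), (M-i), $\lambda_1/\lambda_m=O(1)$, $\liminf\lambda_j/\lambda_{j+1}>1$ for $j<m$, and $E(s_{jk}^4)=O(\lambda_j^2)$ for $j\le m$. Let $T$ satisfy $T^2/\lambda_1\to\infty$ and $T\varepsilon_n/\lambda_1\to0$; such sequences exist. Then, for $j\le m$ and a suitable sign of $\hat u_j$,*

$$\frac{\hat q(\hat u_j)}{\lambda_j}=1+o_p(1),\qquad \frac1n\sum_{k=1}^n|\hat u_j^T\xi_k-s_{jk}|=o_p(\lambda_j^{1/2}).$$

**Remark 6.** When $\mathrm{tr}(\Sigma_{(2)}^2)/\lambda_m^2$ does not tend to zero, the theorems of [24] require $n\gg\{\mathrm{tr}(\Sigma_{(2)}^2)/\lambda_m^2\}^2$ and a condition on the joint fourth moments of the noise. Condition (M-i) removes the square, and the noise needs only second moments. On the other hand, [24] proves mean square error bounds and central limit theorems, which we do not claim.

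## 5. PC directions and prediction

A vector $u\in\mathbb R^n$ corresponds to the population direction $h(u)=HOu$, with $O$ as in Theorem 2.1. In particular, each of $h_1,\dots,h_n$ is of this form. We construct a vector that gives nearly the same score as $h(u)$ on a new observation, although the angle between the two need not be small.

For a tuning parameter $t>0$, let

$$a(u)\in\arg\min\{|u-\Xi a|:\ \|a\|_\infty\le(nt)^{-1}\},\qquad \hat h(u)=Xa(u).$$

Let $E_0$ denote expectation over a new observation $x_0\sim P$.

**Theorem 5.1.** *For every $P$ with mean zero and finite covariance and every $t>0$,*

$$E\sup_{|u|\le1}E_0\big|\hat h(u)^Tx_0-h(u)^Tx_0\big|\le C(t+\varepsilon_n^2/t).$$

The bound is of order $\varepsilon_n$ when $t$ is of order $\varepsilon_n$.

Now suppose that we observe independent and identically distributed pairs $(x_k,y_k)$. Let the loss $L(\cdot,y)$ be 1-Lipschitz with $E|L(0,y_1)|<\infty$, and put $\mathcal R(h)=E_0L(h^Tx_0,y_0)$.

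**Corollary 5.1.** *In this setting, let $\hat u$ minimize $\sum_kL(u^T\xi_k,y_k)$ over $|u|\le1$. Then*

$$E\,\mathcal R\{\hat h(\hat u)\}-\inf_{|h|\le1}\mathcal R(h)\le C(t+\varepsilon_n^2/t).$$

The loss need not be convex. The usual Rademacher bound for empirical risk minimization on the original data is $C\{\mathrm{tr}(\Sigma)/n\}^{1/2}$.

## Appendix A.

Throughout, let $S=[s_1,\dots,s_n]$, $w_k=x_k-Hs_k$, $N=[w_1,\dots,w_n]$ and $\Sigma_\perp=E(w_kw_k^T)$. Then $X^TX=S^TS+N^TN$, and

$$\|\Sigma_\perp\|+n^{-1/2}\|\Sigma_\perp\|_F\le\varepsilon_n^2,\qquad E\|S\|_F^2\le n^2\varepsilon_n^2.$$

Let $G$ be $N^TN$ with its diagonal replaced by zeros. For a matrix $A$, write $\|A\|_{\infty\to1}=\max\{a^TAb:\|a\|_\infty,\|b\|_\infty\le1\}$. Minimizers and matrix factors are chosen measurably. We use the following known results.

**(T1)** *Symmetrization and contraction* [12, Lemma 6.3 and Theorem 4.12]. Let $(u_k,y_k)$ be independent and identically distributed, let $f(\cdot,y)$ be 1-Lipschitz with $f(0,y)=0$, and let $r_k$ be independent random signs. For a bounded set $\mathcal A$ and $p=1,2$,

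$$\Big\|\sup_{a\in\mathcal A}\Big|\sum_k\{f(a^Tu_k,y_k)-Ef(a^Tu_k,y_k)\}\Big|\Big\|_{L^p}\le4\Big\|\sup_{a\in\mathcal A}\Big|\sum_kr_ka^Tu_k\Big|\Big\|_{L^p}.$$

**(T2)** *Grothendieck's inequality* [21, Chapter 3]. If $R\succeq0$ has unit diagonal, then $|\mathrm{tr}(AR)|\le2\|A\|_{\infty\to1}$.

**(T3)** *Generic chaining* ([21, Chapter 8] and [4, Lemmas 2.1 and 2.2]). The expected supremum of a centered Gaussian process is within absolute constants of Talagrand's functional $\gamma_2$ for its canonical metric. This functional is at most $C$ times Dudley's entropy integral. For a product of two spaces with the sum metric, it is at most three times the sum of the two functionals.

We also use Gaussian concentration, the Gaussian Poincaré inequality, and the lemmas of Assouad and Le Cam [19].

The first lemma follows the argument of Rudelson and Vershynin [17] for the cut norm of a random submatrix.

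**Lemma 1.** *Let $Z=\max_{\|a\|_\infty\le1}|\Sigma^{1/2}Na|$. Then $E(Z)\le4n\varepsilon_n^2$ and $E\|G\|_{\infty\to1}\le32n^2\varepsilon_n^2$.*

*Proof of Lemma 1.* We have $Z=\sup_{|v|\le1}\sum_k|v^T\Sigma^{1/2}w_k|$, and $\Sigma^{1/2}w_k$ has covariance $\Sigma_\perp^2$. By (T1),

$$E(Z)\le n\|\Sigma_\perp\|+4n^{1/2}\|\Sigma_\perp\|_F.$$

This gives the first claim.

Let $I$ be a uniformly random subset of $\{1,\dots,n\}$, and let $N_I$ consist of the corresponding columns of $N$. For $k\ne l$, the event $\{k\in I,\ l\notin I\}$ has probability $1/4$. By convexity,

$$\|G\|_{\infty\to1}\le4E_I\|N_I^TN_{I^c}\|_{\infty\to1}.$$

Fix $I$, condition on $N_{I^c}$, and apply (T1) with $\mathcal A=\{N_{I^c}a:\|a\|_\infty\le1\}$. This gives

$$E\|N_I^TN_{I^c}\|_{\infty\to1}\le nE(Z)+4\sum_{l\notin I}E\Big|w_l^T\sum_{k\in I}r_kw_k\Big|\le n^2\|\Sigma_\perp\|+8n^{3/2}\|\Sigma_\perp\|_F.$$

The second claim follows. □

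Next we convert this bound into a matrix inequality. The use of (T2) to analyze a statistical semidefinite program follows Guédon and Vershynin [7]. Define $\Delta\ge0$ by

$$n^2\Delta^2=8\|G\|_{\infty\to1}+2\|S\|_F^2.$$

**Lemma 2.** *It holds that $\|\hat K-S^TS\|_{\infty\to1}\le n^2\Delta^2$. Moreover, there is an orthogonal matrix $O$ such that $\|(O\Xi-S)^Tv\|_1\le n\Delta|v|$ for all $v$.*

*Proof of Lemma 2.* By semidefinite duality and (T2),

$$\min\{\mathrm{tr}(D):D\text{ diagonal},\ D\succeq G\}=\max\{\mathrm{tr}(GR):R\succeq0,\ R_{kk}=1\}\le2\|G\|_{\infty\to1}.$$

A feasible $D$ has nonnegative entries because $G$ has zero diagonal. Adding the minimizers for $G$ and $-G$ gives a diagonal $D$ with $-D\preceq G\preceq D$ and $\mathrm{tr}(D)\le4\|G\|_{\infty\to1}$.

The matrix $S^TS+G+D$ is feasible for (3), so $\mathrm{tr}(\hat K)\le\|S\|_F^2+\mathrm{tr}(D)$. Put

$$D_*=D+\mathrm{diag}(\hat K)+\mathrm{diag}(S^TS).$$

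Since $\hat K-S^TS=G+\mathrm{diag}(\hat K)-\mathrm{diag}(S^TS)$, we have

$$-D_*\preceq\hat K-S^TS\preceq D_*,\qquad \mathrm{tr}(D_*)\le n^2\Delta^2.$$

If $(D_*)_{kk}=0$, then $\xi_k=s_k=0$, and we set the corresponding entry of $D_*^{-1/2}$ to zero. The matrices $A=\Xi D_*^{-1/2}$ and $B=SD_*^{-1/2}$ satisfy $\|A^TA-B^TB\|\le1$. Hence $|a^T(\hat K-S^TS)b|\le|D_*^{1/2}a|\,|D_*^{1/2}b|$, which proves the first claim.

We also have $A^TA\preceq\{(B^TB)^{1/2}+I\}^2$, and the same holds with $A$ and $B$ exchanged. The square root is operator monotone, so $\|(A^TA)^{1/2}-(B^TB)^{1/2}\|\le1$. The polar decompositions of $A$ and $B$ now give an orthogonal $O$ with $\|OA-B\|\le1$. By Schwarz's inequality,

$$\|(O\Xi-S)^Tv\|_1=\|D_*^{1/2}(OA-B)^Tv\|_1\le\mathrm{tr}(D_*)^{1/2}|v|.\qquad\square$$

The next lemma adapts the chaining argument of Boedihardjo [4]. A truncation lets us work with second moments only.

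**Lemma 3.** *Let $Q$ be the law of $s_1$, let $Q_n$ be the empirical distribution of $s_1,\dots,s_n$, and put $\tau=\sum_{s\le n}\lambda_s$. Then*

$$E\mathcal W(Q_n,Q)\le C\{(\tau+\lambda_1\log n)/n\}^{1/2}.$$

*Proof of Lemma 3.* Put $T=(n\lambda_1/\log n)^{1/2}$. Let $\mathcal F$ consist of the 1-Lipschitz functions that vanish at zero and are constant on each of $(-\infty,-T]$ and $[T,\infty)$. Every 1-Lipschitz function vanishing at zero differs from a member of $\mathcal F$ by at most $(|z|-T)_+$ at the point $z$. For $|v|\le1$, we have $E(|v^Ts_1|-T)_+\le\lambda_1/T$. Kantorovich duality, (T1) and Gaussian symmetrization therefore give

$$E\mathcal W(Q_n,Q)\le\frac{2\lambda_1}{T}+4\Big(\frac\tau n\Big)^{1/2}+\frac CnE\sup_{|v|\le1,\,f\in\mathcal F}\sum_kg_kf(v^Ts_k),\tag{A.1}$$

where the $g_k$ are independent standard normal variables.

Put $\varphi(z)=\min\{\max(|z|,\lambda_1^{1/2}),T\}$ and $\|f\|_\varphi=\sup_z|f(z)|/\varphi(z)$. For $0<\eta\le1$, take the grid $z_0=0$, $z_{i+1}=\min\{z_i+\eta\varphi(z_i),T\}$, together with its reflection. It has at most $C\eta^{-1}\log n$ points.

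At each grid point, record the integer part of $f(z_i)/\{\eta\varphi(z_i)\}$. Given one record, the Lipschitz property leaves a bounded number of choices for the next. Two functions with the same records are within $C\eta$ in $\|\cdot\|_\varphi$. Thus the entropy of $\mathcal F$ at scale $\eta$ is at most $C\eta^{-1}\log n$. Since $\mathcal F$ has diameter at most two, $\gamma_2(\mathcal F,\|\cdot\|_\varphi)\le C(\log n)^{1/2}$.

Put $V^2=\sup_{|v|\le1}\sum_k\varphi(v^Ts_k)^2$. Given the data, the canonical distance between $(v,f)$ and $(v',f')$ in (A.1) is at most $|S^T(v-v')|+V\|f-f'\|_\varphi$. By (T3), the conditional expected supremum is at most $C\{\|S\|_F+V(\log n)^{1/2}\}$.

We have $E\|S\|_F^2=n\tau$. Since $\varphi^2$ is $2T$-Lipschitz, (T1) gives $E(V^2)\le2n\lambda_1+8T(n\tau)^{1/2}$. Hence

$$E(V^2)\log n\le2n\lambda_1\log n+8n(\tau\lambda_1\log n)^{1/2}\le6n(\tau+\lambda_1\log n).$$

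Substitution in (A.1) proves the lemma. □

We turn to lower bounds. The main difficulty is that a rotation might undo the perturbation separating two hypotheses. We prevent this by including a component with essentially no approximate symmetries other than $\pm I$.

The first step of the next proof is an elementary form of the phenomenon in Friedgut et al. [5]; see also Aaronson and Nguyen [1]. The random choice against a net is in the spirit of Gluskin [6]. Write $\mathcal C_k=\{\pm k^{-1/2}\}^k$.

**Lemma 4.** *For each $\eta>0$, there are $\delta>0$ and $k_0$ with the following property. For every $k\ge k_0$, there is a symmetric random vector $\zeta\in\mathbb R^k$ with $E(\zeta\zeta^T)\preceq11I$ such that the norm $\Phi(v)=E|v^T\zeta|$ satisfies:*

*(a) $|v|\le\Phi(v)\le3|v|$ for all $v$.*

*(b) If $U$ is orthogonal and $|\Phi(Uv)-\Phi(v)|\le\delta|v|$ for all $v$, then there is $\kappa\in\{\pm1\}$ such that $|U\sigma-\kappa\sigma|\le\eta$ for all $\sigma\in\mathcal C_k$.*

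*Proof of Lemma 4.* Let $\tau\in(0,1/2]$ be small in terms of $\eta$. Put $\delta=\tau^2$, and let $k$ be large in terms of $\tau$. We shall choose a symmetric matrix $A$ with zero diagonal and $\|A\|\le3$. Put $\Gamma=I+A/3$, so that $0\preceq\Gamma\preceq2I$.

Let the law of $\zeta$ be the equal mixture of $N(0,\frac{9\pi}2I)$, the uniform law on the points $\pm3k^{1/2}e_i$, and $N(0,\frac{9\pi}2\tau^2\Gamma)$. Then

$$\Phi(v)=|v|+k^{-1/2}\|v\|_1+\tau(v^T\Gamma v)^{1/2}.$$

The covariance bound and (a) follow directly. We prove (b) in four steps.

*Step 1: a small net.* If $U$ satisfies the hypothesis of (b), then $k^{-1/2}\|U\sigma\|_1\ge1-2\tau$ for all $\sigma\in\mathcal C_k$. Equivalently,

$$\mathrm{dist}(U\sigma,\mathcal C_k)^2\le4\tau\qquad(\sigma\in\mathcal C_k).\tag{A.2}$$

Let $\mathcal U$ be the set of orthogonal matrices satisfying (A.2). It does not depend on $A$.

For $U\in\mathcal U$ and uniform $\sigma$, put $z_i=k^{1/2}(U\sigma)_i$. Then $k^{-1}\sum_iE(|z_i|-1)^2\le4\tau$. The inequalities of Schwarz and Khintchine give

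$$\frac2k\sum_i\Big(1-\sum_jU_{ij}^4\Big)=\frac1k\sum_iE(z_i^2-1)^2\le C\tau^{1/2}.$$

In each row of $U$, replace one entry of largest modulus by its sign and the other entries by zero. Call the result $F$. Since $\max_j|U_{ij}|\ge\sum_jU_{ij}^4$, we have $\|U-F\|_F^2\le C\tau^{1/2}k$. There are at most $(2k)^k$ possible matrices $F$. Thus $\mathcal U$ has a net $\mathcal U_0\subset\mathcal U$ with at most $(2k)^k$ elements and Frobenius radius $C\tau^{1/4}k^{1/2}$.

*Step 2: choice of $A$.* Take independent $N(0,1/k)$ entries above the diagonal. For a fixed orthogonal $U$, we have $E\,\mathrm{tr}(A^2)=k-1$ and

$$E\,\mathrm{tr}(U^TAUA)=k^{-1}\Big\{\mathrm{tr}(U^2)+(\mathrm{tr}\,U)^2-2\sum_iU_{ii}^2\Big\}.$$

Therefore $E\|UA-AU\|_F^2\ge2k\{1-(\mathrm{tr}\,U/k)^2\}-4$.

As a function of the underlying standard normal variables, $\|UA-AU\|_F$ is $(8/k)^{1/2}$-Lipschitz. Its variance is at most $8/k$, and it falls $\tau k^{1/2}$ below its mean with probability at most $\exp(-\tau^2k^2/16)$. Also, $\|A\|\le3$ with probability tending to one, since the norm of this Wigner matrix tends to two. By a union bound, for large $k$ we can fix $A$ with $\|A\|\le3$ and

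$$k^{-1/2}\|UA-AU\|_F\ge[2\{1-(\mathrm{tr}\,U/k)^2\}]^{1/2}-2\tau\qquad(U\in\mathcal U_0).\tag{A.3}$$

*Step 3: closeness to $\pm I$ in Frobenius norm.* Let $U$ satisfy the hypothesis of (b), and take $v\sim N(0,\Gamma/k)$. Since $\Gamma$ has unit diagonal, $E|v|\le1$, and concavity of the square root gives $E\|Uv\|_1\le E\|v\|_1$. Thus $E\Phi(Uv)\ge E\Phi(v)-\tau^2$ implies

$$\Big\{\frac{\mathrm{tr}(U^T\Gamma U\Gamma)}k\Big\}^{1/2}\ge E(v^T\Gamma v)^{1/2}-\tau\ge\Big\{\frac{\mathrm{tr}(\Gamma^2)}k\Big\}^{1/2}-2k^{-1/2}-\tau.$$

The last step uses the Poincaré inequality. For large $k$, it follows that

$$\|UA-AU\|_F^2=18\{\mathrm{tr}(\Gamma^2)-\mathrm{tr}(U^T\Gamma U\Gamma)\}\le C\tau k.$$

Let $U_0\in\mathcal U_0$ be nearest to $U$. Then $\|U_0A-AU_0\|_F\le C\tau^{1/4}k^{1/2}$, and (A.3) gives $1-|\mathrm{tr}\,U_0|/k\le C\tau^{1/2}$. Let $\kappa$ be the sign of $\mathrm{tr}\,U_0$. Since $\|U_0-\kappa I\|_F^2=2k-2|\mathrm{tr}\,U_0|$, we obtain

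$$\|U-\kappa I\|_F\le C\tau^{1/4}k^{1/2}.\tag{A.4}$$

*Step 4: closeness at every vertex.* Replacing $U$ by $\kappa U$, suppose that $\kappa=1$. Let $a$ have entries $\pm k^{-1/2}$ on a set $J$ and zeros elsewhere. By (A.4) and averaging over signs, there is a vector $b'$ of the same type supported on $J^c$ with $|Ub'-b'|\le C\tau^{1/4}$.

By (A.2), both $Ua+b'$ and $Ua-b'$ are within $C\tau^{1/4}$ of $\mathcal C_k$. For real $z$, one of $z+1$ and $z-1$ is at distance $|z|$ from $\{\pm1\}$. Applying this to $z=k^{1/2}(Ua)_i$ for $i\in J^c$ gives

$$|(Ua)_{J^c}|\le C\tau^{1/4}.\tag{A.5}$$

By (A.4) again, some $\sigma'\in\mathcal C_k$ satisfies $|U\sigma'-\sigma'|\le C\tau^{1/4}$. For any $\sigma\in\mathcal C_k$, the vectors $a=(\sigma+\sigma')/2$ and $b=(\sigma-\sigma')/2$ have complementary supports $J$ and $J^c$. By (A.5), $Ua-a$ has norm at most $C\tau^{1/4}$ on $J^c$, and so does $Ub-b$ on $J$. Their difference is $U\sigma'-\sigma'$, so both vectors have total norm at most $C\tau^{1/4}$. Their sum is $U\sigma-\sigma$. Taking $\tau$ small proves (b). □

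In Lemmas 5–7, it suffices to construct mean-zero distributions whose ordered eigenvalues are *at most* $\lambda_1,\dots,\lambda_d$. To see this, let $P$ be such a distribution, with covariance $\Sigma_P$. Choose $\Sigma_*\succeq\Sigma_P$ with spectrum $\lambda$. The mixture

$$(1-p)P+pN\big(0,\{\Sigma_*-(1-p)\Sigma_P\}/p\big)$$

belongs to $\mathcal P(\lambda)$ and is within $2(p\lambda_1)^{1/2}$ of $P$ in $\mathcal W$. With probability $(1-p)^n$, all observations from it come from $P$. Letting $p\to0$ transfers the lower bound.

**Lemma 5.** *It holds that $R_n(\lambda)\ge c(\lambda_1\log n/n)^{1/2}$.*

*Proof of Lemma 5.* Put $J=\lceil\log_4n\rceil$. For $j=1,\dots,J$, let

$$t_j=2^j\{\lambda_1/(2J)\}^{1/2},\qquad p_j=4^{-j},\qquad \eta_j=2^j/(4n^{1/2})\le1/2.$$

For $\sigma\in\{\pm1\}^J$, let $P_\sigma$ split the mass $p_j(1+\sigma_j\eta_j)$ equally between $\pm t_je_1$. The remaining mass, which is at least $1/2$, is placed at zero. The variance is at most $\lambda_1$.

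For any two lines through zero, some unit vector makes the same angle, at most $\pi/4$, with both. Since our laws are symmetric, $\mathcal D(P_\sigma,P_{\sigma'})$ is at least $2^{-1/2}$ times their $W_1$ distance on the line. Use a signed sum of the disjoint tent functions of height $t_j/3$ centered at $\pm t_j$ as a test function. This gives

$$\mathcal D(P_\sigma,P_{\sigma'})\ge c\{\lambda_1/(nJ)\}^{1/2}\sum_j|\sigma_j-\sigma_j'|.$$

If $\sigma$ and $\sigma'$ differ only at $j$, the $\chi^2$ divergence for one observation is at most $10p_j\eta_j^2=5/(8n)$. By Pinsker's inequality, the two sample distributions have total variation distance at most $(5/16)^{1/2}$. Assouad's lemma gives $R_n(\lambda)\ge c(\lambda_1J/n)^{1/2}$. □

**Lemma 6.** *With $\beta^2=n^{-1}\sum_{s\le n}\lambda_s$, it holds that $R_n(\lambda)\ge c\beta$.*

*Proof of Lemma 6.* Apply Lemma 4 with $\eta=1/48$, and suppose $k_0\ge16$. Fix an absolute constant $M$ so large that $\nu=8/(M-1)$ satisfies $0<\nu\le\eta$ and $M^{-1}+3\nu\le\delta$. Put $q=4M^2$.

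*Step 1: blocks.* For $l\ge1$, let

$$\theta_l=q^{l-1}\beta^2/2,\qquad I_l=\{s\le n:\theta_l\le\lambda_s<q\theta_l\},\qquad k_l=|I_l|.$$

Among the first $n$ eigenvalues, those below $\theta_1$ sum to at most $n\beta^2/2$. Those in blocks with $k_l<k_0$ sum to at most $2qk_0\lambda_1$. If $2qk_0\lambda_1\ge n\beta^2/4$, Lemma 5 proves the claim. Otherwise, with $\mathcal L=\{l:k_l\ge k_0\}$,

$$n\beta^2/(4q)\le\sum_{l\in\mathcal L}k_l\theta_l\le n\beta^2.\tag{A.6}$$

For $l\in\mathcal L$, let $V_l$ be the coordinate subspace of $I_l$, and let $\zeta_l$ and $\Phi_l$ be given by Lemma 4 on $V_l$. Let $V_0$ be the orthogonal complement of these subspaces in $\ell_2$. We write $v_l$ for the component of $v$ in $V_l$.

*Step 2: the hypotheses.* Put $p=1/(12n)$ and $b_l=(n\theta_l)^{1/2}/(5M)$. Given signs $\sigma_s$ for $s\in\bigcup_{l\in\mathcal L}I_l$, let $P_\sigma$ be the following mixture:

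- for each $l\in\mathcal L$, the vector $(\theta_l/11)^{1/2}\zeta_l$ with probability $2^{-l-1}$;
- for each $l\in\mathcal L$ and $s\in I_l$, the point $\sigma_sb_le_s$ with probability $p$ and the point $-\sigma_sb_le_s/2$ with probability $2p$;
- zero with the remaining probability.

The mean is zero. The covariance is block diagonal and is at most $\theta_lI$ on $V_l$, so its eigenvalues are dominated by $\lambda$.

Let $m_\sigma$ have coordinates $p\sigma_sb_l$ for $s\in I_l$, $l\in\mathcal L$, and zeros elsewhere. Its norm $\mu$ does not depend on $\sigma$. By (A.6),

$$c\beta\le\mu\le\beta/(60M).$$

The first group of components contributes

$$\Psi(v)=\sum_{l\in\mathcal L}a_l\Phi_l(v_l),\qquad a_l=M^{l-1}\beta/(4\sqrt{22}),$$

to $E_\sigma|v^Tx|$. The second group contributes between $0$ and $2\mu|v|$. Define $a_0$ by the same formula, so that $3\mu\le a_0$.

*Step 3: restriction of the rotation.* Suppose that $\mathcal W(OP_\sigma,P_{\sigma'})\le\mu$ for a rotation $O$. Testing with the absolute value gives

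$$|\Psi(Ov)-\Psi(v)|\le a_0|v|\quad\text{for all }v,\tag{A.7}$$

and the same holds for $O^T$.

Let $O_{ll'}$ be the blocks of $O$, with indices in $\mathcal L\cup\{0\}$. For $l>l'$ and a unit vector $v\in V_{l'}$, we have $a_l|O_{ll'}v|\le\Psi(Ov)\le4a_{l'}$. Using $O^T$ as well gives

$$\|O_{ll'}\|\le4M^{-|l-l'|}\qquad(l\ne l').$$

By Schur's test, the part of $O$ outside the diagonal blocks has norm at most $\nu$. For $l\in\mathcal L$, the singular values of $O_{ll}$ therefore lie in $[1-\nu,1]$. Its orthogonal polar factor $U_l$ satisfies $\|U_l-O_{ll}\|\le\nu$.

For a unit vector $v\in V_l$, (A.7) gives $\Phi_l(O_{ll}v)\le\Phi_l(v)+M^{-1}$. Hence $\Phi_l(U_lv)\le\Phi_l(v)+\delta$. The same inequality for $U_l^T$, applied to $U_lv$, gives the reverse bound. Thus Lemma 4(b) applies to each $U_l$ and yields a sign $\kappa_l$.

Let $\sigma''_s=\kappa_l\sigma_s$ for $s\in I_l$. Each block of $m_\sigma$ is a multiple of a vertex of the cube, so

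$$|Om_\sigma-m_{\sigma''}|\le(\eta+2\nu)\mu\le3\eta\mu.\tag{A.8}$$

*Step 4: separation.* Put $t_l=pb_l^2/\mu$. Let $f$ be the odd function with

$$f(z)=\sum_{l\in\mathcal L}(t_l/2-|z-t_l|)_+\qquad(z\ge0).$$

The tents are disjoint because $t_{l+1}/t_l=q>3$. Thus $f$ is 1-Lipschitz, $f(t_l)=t_l/2$ and $f(t_l/2)=0$.

Put $F_\sigma(v)=E_\sigma f(v^Tx)$. The symmetric components contribute nothing to $F_\sigma$. It follows that $F_\sigma$ is $2\mu$-Lipschitz and that

$$F_\sigma(m_{\tilde\sigma}/\mu)=m_\sigma^Tm_{\tilde\sigma}/(2\mu)$$

for every sign vector $\tilde\sigma$. By (A.8),

$$\begin{aligned}\mathcal W(OP_\sigma,P_{\sigma'})&\ge F_\sigma(m_\sigma/\mu)-F_{\sigma'}(Om_\sigma/\mu)\\&\ge\frac\mu2-\frac1{2\mu}\sum_{l\in\mathcal L}p^2b_l^2\Big|\sum_{s\in I_l}\sigma_s\sigma_s'\Big|-6\eta\mu.\end{aligned}\tag{A.9}$$

The last expression is less than $\mu$. It therefore also bounds $\mathcal W(OP_\sigma,P_{\sigma'})$ for the rotations excluded in Step 3. Hence it is a lower bound for $\mathcal D(P_\sigma,P_{\sigma'})$.

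*Step 5: the Bayes risk.* Give $\sigma$ the uniform prior, and reveal the mixture component of each observation. The sign $\sigma_s$ is known if one of its two atoms is sampled, which has probability at most $3pn=1/4$. Given the data, the remaining signs are independent and uniform.

Let $\sigma'$ be a conditionally independent draw from the posterior. Then

$$E\Big|\sum_{s\in I_l}\sigma_s\sigma_s'\Big|\le k_l/4+k_l^{1/2}\le k_l/2.$$

Since $\sum_lp^2b_l^2k_l=\mu^2$, (A.9) gives $E\mathcal D(P_\sigma,P_{\sigma'})\ge\mu/4-6\eta\mu=\mu/8$. For any estimator $\tilde P$, the pairs $(\tilde P,\sigma)$ and $(\tilde P,\sigma')$ have the same law. The triangle inequality gives $E\mathcal D(\tilde P,P_\sigma)\ge\mu/16\ge c\beta$. □

The last lemma is a weighted version of the usual second moment argument for a hidden spike; see Perry et al. [16].

**Lemma 7.** *With $b^2=\min\{\lambda_1,(n^{-1}\sum_{s>n}\lambda_s^2)^{1/2}\}$, it holds that $R_n(\lambda)\ge cb$.*

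*Proof of Lemma 7.* If $b^2\le64\lambda_{n+1}$, Lemma 6 suffices. Otherwise put $\Sigma_0=\mathrm{diag}(0,\dots,0,\lambda_{n+1},\dots,\lambda_d)$ and $P_0=N(0,\Sigma_0)$. Let $v_\sigma$ have coordinates $t\sigma_s\lambda_s$ for $s>n$ and zeros elsewhere, with $t$ chosen so that $|v_\sigma|^2=b^2/2$. Put

$$P_\sigma=\tfrac12N(v_\sigma,\Sigma_0)+\tfrac12N(-v_\sigma,\Sigma_0).$$

Its largest covariance eigenvalue is at most $\lambda_{n+1}+b^2/2\le\lambda_1$. By interlacing, its $s$th eigenvalue is at most $\lambda_{n+s-1}\le\lambda_s$ for $s\ge2$.

The functional $\sup_{|u|\le1}E|u^Tx|$ is 1-Lipschitz with respect to $\mathcal D$. It is at most $b/8$ under $P_0$ and at least $b/\sqrt2$ under $P_\sigma$. Hence $\mathcal D(P_0,P_\sigma)\ge b/2$.

For independent uniform $\sigma$ and $\sigma'$, put $g=t^2\sum_{s>n}\sigma_s\sigma_s'\lambda_s$. This variable is sub-Gaussian with variance proxy $b^4/(4\sum_{s>n}\lambda_s^2)\le1/(4n)$. The Gaussian likelihood ratio gives

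$$1+\chi^2\big(E_\sigma P_\sigma^{\otimes n},P_0^{\otimes n}\big)=E(\cosh g)^n\le E\exp(ng^2/2)\le(3/4)^{-1/2}.$$

Le Cam's lemma proves the result. □

*Proof of Theorem 2.1.* Lemma 2 gives (4), and Lemma 1 gives $E(\Delta^2)\le258\varepsilon_n^2$. □

*Proof of Theorem 3.1.* With the notation of Lemma 3, (4) gives $\mathcal W(O\hat P,Q_n)\le\Delta$. Coupling $x$ with $HH^Tx$ gives $\mathcal W(HQ,P)\le\lambda_{n+1}^{1/2}\le\varepsilon_n$. The isometry $HO$ extends to a rotation of $\ell_2$, so

$$\mathcal D(\hat P,P)\le\Delta+\mathcal W(Q_n,Q)+\varepsilon_n.$$

Theorem 2.1 and Lemma 3 now give (5). Comparison with the point mass at zero gives the upper bound in (6). Lemmas 5–7 give the lower bound. □

*Proof of Corollary 4.1.* By (6) and $\lambda_1\ge\lambda_m$, we have $R_n(\lambda)=o(\lambda_m^{1/2})$ if and only if $\rho_n^2=o(\lambda_m)$. For $n\ge m$,

$$\varepsilon_n^2\le\frac{m\lambda_1}n+2\Big\{\frac{\mathrm{tr}(\Sigma_{(2)}^2)}n\Big\}^{1/2},\qquad \frac{\mathrm{tr}(\Sigma_{(2)}^2)}n\le\lambda_m\varepsilon_n^2+\varepsilon_n^4.\tag{A.10}$$

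Thus $\rho_n^2=o(\lambda_m)$ is equivalent to (M-i) and (M-ii) together. The remaining claims follow from (5) and $\mathcal D(P,P_{(1)})\le\lambda_{m+1}^{1/2}$. □

*Proof of Corollary 4.2.* By (A.10), $\varepsilon_n^2=o(\lambda_1)$, so a suitable $T$ exists. The function $\chi(z)=\min(z^2,T^2)$ is $2T$-Lipschitz. By (4) and (T1),

$$\sup_{|v|\le1}|\hat q(O^Tv)-E\chi(v^Ts_1)|=O_p(T\varepsilon_n)=o_p(\lambda_1).$$

Put $z_v=\sum_{j\le m}v_js_{j1}$. Since $\chi^{1/2}$ is 1-Lipschitz, $\{E\chi(v^Ts_1)\}^{1/2}$ and $\{E\chi(z_v)\}^{1/2}$ differ by at most $\lambda_{m+1}^{1/2}=o(\lambda_1^{1/2})$. Moreover, $0\le E(z_v^2)-E\chi(z_v)\le E(z_v^4)/T^2=o(\lambda_1)$. Hence, uniformly in $|v|\le1$,

$$\hat q(O^Tv)=\sum_{j\le m}\lambda_jv_j^2+o_p(\lambda_1).$$

The numbers $\lambda_1,\dots,\lambda_m,0$ are separated by gaps of order $\lambda_1$. Induction on $j$ therefore gives $O\hat u_j=\pm e_j+o_p(1)$ and $\hat q(\hat u_j)=\lambda_j+o_p(\lambda_1)$. With the positive sign, the mean absolute error of the scores is at most

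$$\Delta+|O\hat u_j-e_j|\sup_{|v|\le1}n^{-1}\|S^Tv\|_1.$$

By (T1), the supremum is $O_p(\lambda_1^{1/2})$. This proves the result. □

*Proof of Theorem 5.1.* Fix $|u|\le1$, and write $a=a(u)$ and $z=u-\Xi a$. The vector $\Xi a$ is the projection of $u$ onto a symmetric convex set. Thus $|z|\le1$, and the optimality condition gives

$$(nt)^{-1}\|\Xi^Tz\|_1=z^T\Xi a\le|u|^2/4\le1/4.$$

Put $B=O\Xi-S$ and $b=Sa-Ou$. Then $\hat h(u)-h(u)=Hb+Na$, and

$$b=-Oz-Ba,\qquad S^Tb=(S^TS-\hat K)a-\Xi^Tz+B^TOu.$$

By Lemma 2 and duality, $|Ba|\le n\Delta\|a\|_\infty$. Hence

$$|b|\le1+\Delta/t,\qquad n^{-1}\|S^Tb\|_1\le\Delta^2/t+t/4+\Delta.$$

Let $\omega=\sup_{|v|\le1}\big|n^{-1}\|S^Tv\|_1-E|v^Ts_1|\big|$. By (T1), $E(\omega^2)\le16\varepsilon_n^2$. Also, $E_0|x_0^TNa|\le|\Sigma^{1/2}Na|\le Z/(nt)$. Therefore, for all $|u|\le1$,

$$E_0|\{\hat h(u)-h(u)\}^Tx_0|\le\frac{\Delta^2}t+\frac t4+\Delta+\Big(1+\frac\Delta t\Big)\omega+\frac Z{nt}.$$

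Take expectations, and use Lemma 1, Theorem 2.1 and $2\varepsilon_n\le t+\varepsilon_n^2/t$. □

*Proof of Corollary 5.1.* Subtracting $L(0,y)$, we may suppose that $L(0,y)=0$. By (4) and (T1),

$$E\sup_{|u|\le1}\Big|\frac1n\sum_kL(u^T\xi_k,y_k)-\mathcal R\{h(u)\}\Big|\le C\varepsilon_n.$$

For $|h|\le1$, the vector $HH^Th$ equals $h(u)$ for some $|u|\le1$, and $|\mathcal R(h)-\mathcal R(HH^Th)|\le\lambda_{n+1}^{1/2}\le\varepsilon_n$. Thus $h(\hat u)$ has expected excess risk at most $C\varepsilon_n$. Theorem 5.1 bounds the cost of replacing it by $\hat h(\hat u)$. □
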